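# Fleming-Viot exploration at optimal cost in heavy-tailed stochastic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rare congestion in slotted queueing networks with power-law service times. The network is available only through a one-step simulator whose state records elapsed service and can be copied. We introduce a Fleming-Viot estimator whose absorption threshold climbs a random staircase and depends on the state only through the total number of jobs. It applies to fluid-stable multiclass networks, and to Jackson networks of multi-server stations whose bottleneck has non-integer load and carries the heaviest tail. When the tail index $\alpha$ exceeds $3/2$, it estimates the stationary probability of holding at least $K$ jobs to relative error $\varepsilon$ from $O(K/\varepsilon^2)$ simulated slots, however many long jobs the overflow requires. For these Jackson networks with Pareto tails we prove that this order is minimax optimal, and that any method that does not copy states needs order $K^\alpha/\varepsilon^2$. We also obtain rates for every $\alpha>1$ and for polynomial costs, with matching lower bounds for the single-server queue. Its mean queue length can be estimated at the square-root rate when $\alpha>5/2$, which is impossible without copying when $\alpha<4$. The upper bounds extend to selecting the best of finitely many policies.

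## 1 Introduction

An agent that minimises a long-run cost must be able to measure it, and this is slow when the cost comes largely from states that are seldom visited. Mastropietro, Ayesta, Jonckheere and Majewski [20] proposed to reach such states with a Fleming-Viot (FV) particle system [8]. Copies of the process run in parallel, and a copy that falls back into an uninformative set is replaced by a clone of another. The method needs no model of the dynamics. The authors prove consistency on finite state spaces, with an additive error bound whose constant is not controlled, and they ask for which dynamics and rewards the method improves on Monte-Carlo.

We answer this question for a large class of networks with power-law service times, where a suitable FV method turns out to be optimal. These networks are a natural instance of the problem in [20]. A few very long jobs produce much of the congestion, no policy makes an arriving job more likely to be long, and even the mean queue length is sensitive to such jobs.

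The mechanism is easiest to see in a single-server queue whose service requirement satisfies $\mathbb P(\sigma\ge t)=t^{-\alpha}$. A busy period that has lasted $t$ slots has a probability bounded away from zero of lasting $2t$. A busy period of length of order $K$ typically contains a job of that order, behind which order $K$ jobs accumulate. Keeping the busy period alive, as FV does, therefore drives the queue to overflow by its most likely route.

For the cost $|x|^r\mathbf 1_{\{|x|\ge K\}}$, where $|x|$ is the number of jobs, put $\gamma=\alpha-1-r$. If $\gamma>0$ and $\gamma\ne1/2$, our results for this queue are as follows.

| Method | Simulated slots for small relative error $\varepsilon$ |
|---|---|
| Estimator of this paper | $O(K\varepsilon^{-\max(2,1/\gamma)})$ |
| Any algorithm | $\Omega(K\varepsilon^{-\max(2,1/\gamma)})$ |
| Any algorithm that does not copy states | $\Omega(K^\alpha\varepsilon^{-\max(2,\alpha/\gamma)})$ |

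With several servers the argument breaks down. One long job keeps the system busy, while an overflow may need $k$ of them at once. Our remedy is to raise the absorption threshold one unit at a time. For $j\le k$, holding at least $j$ jobs for a long time is as costly as producing $j$ long jobs, so each step of the staircase selects one more of them.

**Related work** Efficient simulation under heavy tails has mostly relied on importance sampling, whose difficulties in this setting are described in [1]. Efficient samplers exist for the stationary single-server queue [4], the two-server queue [5], and level crossings of random walks [7, 21]. The last two papers meet a barrier at $\alpha=3/2$ within their classes of samplers, and the same value appears below as a limit for all algorithms in our simulation model. Chen, Blanchet, Rhee and Zwart [10] treat finite-horizon events caused by several big jumps, including events in fluid networks. All these methods use the input laws explicitly.

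The efficiency of splitting in networks has been analysed under light tails, using importance functions derived from large deviations [13, 6]. Splitting is combined with regeneration in [3], and is applied to the mean of a heavy-tailed variable in [24]. Garcia, Bermolen, Jonckheere and Shneer [18] analyse model-free restarts, including an idealised FV mechanism, for one-dimensional walks under Cramér's condition. We know of no earlier model-free method with a relative-error guarantee at linear cost for heavy-tailed networks.

We borrow several tools. The product weight and its martingale come from the theory of Feynman-Kac and FV particle systems [14, 23, 9]. The allocation of effort across scales is that of multilevel Monte-Carlo [19], and randomised time blocks appear in [21]. Drift arguments over state-dependent intervals come from [11, 12]. The principle of several big jumps for multi-server queues is proved in [16], and related tail asymptotics for networks appear in [2, 17].

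**Contributions** We prove an error bound for the staircase estimator under a tail assumption and a qualitative draining assumption (Theorem 4). Its main ingredient is a product bound on the probability of holding $j$ jobs for a long time, valid from every state that a particle can occupy (Lemma 2). We then select a near-optimal policy from a finite family without knowing $k$ (Theorem 5). Finally, we verify the assumptions for two families of networks (Proposition 6) and prove the lower bounds (Theorem 8).

Section 2 sets out the model, Section 3 the method, and Section 4 the applications and lower bounds. Section 5 lists the limitations. The longer proofs are in the appendices.

## 2 Problem description

Time is slotted. The network has $d$ *channels*, where a channel is a server or, for a shared server, a server-class pair. A channel holds at most one job. The successive jobs of channel $i$ have i.i.d. requirements $\sigma\in\{1,2,\dots\}$ with tail $\bar F_i(t)=\mathbb P(\sigma\ge t)$, independently across channels. The *age* of a job in a channel is the service it has received there.

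The state $X_n$ lies in a countable set and records these ages. We write $|x|$ for the number of jobs, and $\mathbf 0$ is the only state with $|x|=0$. Each slot has three steps.

1. Waiting jobs may be placed in free channels, and some occupied channels are activated.
2. Each active channel gives one unit of service. A job whose age reaches its requirement releases the channel.
3. Released jobs are routed or leave, and at most one new job is admitted.

Steps 1 and 3 depend on the current state, a stationary policy $\pi\in\Pi$ and fresh randomness. They do not depend on unrevealed requirements. Thus $X$ is a Markov chain. Given its past, the requirements of the jobs in channels are independent, each conditioned to exceed its age.

A *call* to the simulator at $x$ returns an independent sample of $X_{n+1}$ given $X_n=x$. The cost of an algorithm is its number of calls.

**Assumption 1 (tails).** There are constants $1<\alpha\le\alpha'$ and $C_0$, and a non-increasing $w:[1,\infty)\to(0,1]$ with $w(1)=1$, such that for all $i$ and $1\le s\le t$,
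$$
C_0^{-1}\Big(\frac st\Big)^{\alpha'}\le\frac{w(t)}{w(s)}\le C_0\Big(\frac st\Big)^{\alpha},
\qquad
\bar F_i(t)\le C_0\,\bar F_i(s)\frac{w(t)}{w(s)}.
$$

The choice $w(t)=t^{-\alpha}$ covers Pareto laws of index at least $\alpha$, as well as geometric and bounded laws. By Potter's bounds, $w$ can also be a regularly varying tail of index $\alpha_0>1$, with any $1<\alpha<\alpha_0<\alpha'$.

For the analysis only, let $Z_n$ consist of $X_n$ and the residual requirements $R^1,\dots,R^d$, with $R^i=0$ for a free channel. This is also a Markov chain. Order the residuals as $R_{(1)}\ge\dots\ge R_{(d)}$ and define
$$
\|z\|_j=\max\{|z|,R_{(j)}\},\qquad T_j=\min\{n\ge1:|X_n|<j\}.
$$

**Assumption 2 ($k$-draining).** There are integers $1\le k\le d$ and $c_0\ge1$ such that
$$
\delta(m):=\sup_{\pi\in\Pi}\ \max_{j\le k}\ \sup_{\|z\|_j\le m}\mathbb P_z(T_j>c_0m)\longrightarrow0\qquad(m\to\infty).
$$

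In words, the network drains in linear time even when up to $k-1$ channels are blocked. No rate of convergence is required.

Lemma 2 below implies that $\mathbf 0$ is reached from every state and that $\mathbb E_{\mathbf 0}T_1<\infty$. Hence there is a unique stationary law $p^\pi$. We wish to estimate
$$
g=g(\pi)=\sum_xp^\pi(x)\eta(x),\qquad\text{where}\quad|\eta(x)|\le|x|^r\mathbf 1_{\{|x|\ge K\}},\tag{1}
$$
for an integer $K\ge1$ and some $r\ge0$. Overflow probabilities have $r=0$, and the mean number of jobs has $r=K=1$. Put
$$
\beta=\alpha-1,\qquad\gamma=\min\{\beta,\ k\beta-r\},\qquad\Theta_K=K^r\big(Kw(K)\big)^k.
$$
We require
$$
\gamma>0,\qquad\text{and}\qquad r\ne(k-1)\beta\ \text{ if }k\ge2.\tag{2}
$$
The second condition can always be met by lowering $\alpha$ slightly, which leaves $\Theta_K$ unchanged.

The letters $c,C$ denote positive constants that may change from line to line. They depend on $d$, $r$ and the data of the two assumptions, and in Section 4 on the network. They never depend on $K$, the budget or $\pi\in\Pi$.

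**Remark 1.** The simulated state must record elapsed service, so that two copies can finish the same job at different times. Our upper bounds do not apply to a simulator that stores the whole requirement in the copied state.

## 3 Methodology

### 3.1 Definitions

A *staircase* is an integer vector $\mathbf a$ with $a_1\ge\dots\ge a_k\ge1$. It defines a horizon and step times
$$
n=a_1-1,\qquad u_j=a_1-a_j\quad(j\le k),\qquad u_{k+1}=n.
$$
Its absorption set at time $m\le n$ is
$$
\mathcal A_m=\{x:|x|<j\text{ for some }j\le k\text{ with }u_j<m\}\ \cup\ \{x:|x|\ge j\text{ for some }j\le k\text{ with }u_j=m\}.
$$
Let $E_{\mathbf a}$ be the event that $X_m\notin\mathcal A_m$ for all $m\le n$. This event says that, for every $j\le k$, $u_j$ is the last time up to $n$ with fewer than $j$ jobs. When $k=1$, a particle is simply absorbed when the network empties.

We also write
$$
\Gamma(\mathbf a)=\mathbb E_{\mathbf 0}[\eta(X_n);E_{\mathbf a}],\qquad
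G(\eta)=\mathbb E_{\mathbf 0}\sum_{n<T_1}\eta(X_n),\qquad
K_0=\lceil K/d\rceil,
$$
and $\eta_0(x)=\mathbf 1_{\{|x|\ge1\}}$.

### 3.2 Expectation estimation with staircase Fleming-Viot systems

The starting point refines the renewal formula of [20] by the last exit from each of the first $k$ levels. Its integrability condition is verified in Theorem 4.

**Proposition 1.** *If $G(|\eta|)<\infty$, then*
$$
g=\frac{G(\eta)}{1+G(\eta_0)},\qquad G(\eta)=\sum_{\mathbf a}\Gamma(\mathbf a).
$$
*On $E_{\mathbf a}$ we have $|X_n|\le ka_k$. In particular $\Gamma(\mathbf a)=0$ unless $a_k\ge K_0$.*

*Proof.* The first identity is the cycle formula, since $\mathbb E_{\mathbf 0}T_1=1+G(\eta_0)$. The events $E_{\mathbf a}$ with $a_1=n+1$ partition $\{n<T_1\}$, which gives the second. At most one job enters per slot, so on $E_{\mathbf a}$ we have $|X_n|\le k-1+(n-u_k)\le ka_k$. ∎

To estimate $\Gamma(\mathbf a)$ we divide time into epochs whose lengths double after each step. For $j\le k$ and $i\ge0$ with $u_j+2^i-1<u_{j+1}$, epoch $(j,i)$ runs from time $u_j+2^i-1$ to time $\min\{u_j+2^{i+1}-1,\,u_{j+1}\}$.

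**Algorithm 1 (one staircase).** Start with weight $S_0=1$ and empirical law $\mu_0=\delta_{\mathbf 0}$.

1. At the start of epoch $(j,i)$, draw $N=\lceil\sqrt{a_1/2^i}\,\rceil$ particles independently from the current empirical law.
2. In the slot from $m$ to $m+1$, move every particle by one call. If $D$ particles land in $\mathcal A_{m+1}$, set $S_{m+1}=S_m(1-D/N)$.
3. Replace each absorbed particle by a copy of an independently and uniformly chosen survivor. If there is no survivor, stop and return $0$.
4. At time $n$, return $\hat\Gamma(\mathbf a)=S_n\mu_n(\eta)$.

The survival probability in [20] is estimated from the first absorption times of the particles, which cannot resolve values below $1/N$. The weight $S_n$ has no such limit.

The next lemma is the central estimate.

**Lemma 2 (holding $j$ jobs).** *Suppose Assumptions 1 and 2 hold. Let $j\le k$ and let $a_1\ge\dots\ge a_j\ge1$ be integers. Let $x$ be a state with $|x|\le ka_j$ in which, for each $i\le j$, fewer than $i$ jobs have age at least $a_i$. Then for every integer $t\ge1$,*
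$$
\mathbb P_x(T_j>t)\le C\prod_{i=1}^j\frac{w(a_i+t)}{w(a_i)}.
$$

The proof is in Appendix A. Every surviving particle satisfies the conditions on $x$, because it held fewer than $i$ jobs at time $u_i$. This leads to the following bound, proved in Appendix B.

**Lemma 3.** *Algorithm 1 makes at most $6ka_1$ calls, and $\mathbb E\hat\Gamma(\mathbf a)=\Gamma(\mathbf a)$. Under Assumptions 1 and 2,*
$$
\mathbb E\,\hat\Gamma(\mathbf a)^2\le C\,a_k^{2r}\prod_{j=1}^kw(a_j)^2.
$$

It remains to sample the staircases. Let $I_i$ be the set of integers in $[2^iK_0,2^{i+1}K_0)$. Let $\omega_L$ be the probability on $\{0,\dots,L\}$ proportional to
$$
(1+i)^{-2}+(1+L-i)^{-2}+(1+L)^{-1}.
$$

**Algorithm 2 (staircase FV estimator).** Given $b\ge2$, put $L=\lfloor\log_2b\rfloor$.

1. For each $\ell=0,\dots,L$, generate $M_\ell=\lceil\omega_L(\ell)2^{L-\ell}\rceil$ independent copies of the following variable $Y_\ell$.
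   - Set $i_1=\ell$, draw $i_2,\dots,i_k$ independently from $\omega_\ell$, and draw each $a_j$ independently and uniformly from $I_{i_j}$. Let $\nu_\ell(\mathbf a)$ be the probability of the resulting vector.
   - If $\mathbf a$ is a staircase, run Algorithm 1 and set $Y_\ell=\hat\Gamma(\mathbf a)/\nu_\ell(\mathbf a)$. Otherwise set $Y_\ell=0$.
2. Let $\hat G$ be the sum over $\ell$ of the sample means of $Y_\ell$.
3. Compute $\hat G_0$ in the same way for $\eta_0$, with $k=K=1$. Return $\hat g=\hat G/(1+\hat G_0)$.

The algorithm does not use $\alpha$, $w$ or $r$. Define
$$
\psi_\gamma(b)=\begin{cases}b^{-1/2},&\gamma>1/2,\\ b^{-1/2}\log b,&\gamma=1/2,\\ b^{-\gamma},&\gamma<1/2.\end{cases}
$$

**Theorem 4 (error of the staircase estimator).** *Under Assumptions 1 and 2 and conditions (1) and (2), we have $|g|\le G(|\eta|)\le C\Theta_K$. Algorithm 2 makes at most $72kKb$ calls and satisfies*
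$$
\big(\mathbb E(\hat g-g)^2\big)^{1/2}\le C\,\Theta_K\,\psi_\gamma(b).
$$

The proof is in Appendix C. Section 4 gives conditions under which $g\ge c\Theta_K$, so that this is a bound on the relative error.

### 3.3 Policy selection without knowledge of $k$

Let $\Pi$ be finite, with costs $\eta^\pi\ge0$ satisfying (1). Fix $\varrho\in(0,1)$ and put
$$
J=\big\lceil700\log\big((d+3)|\Pi|/\varrho\big)\big\rceil.
$$
The *low quantile* of $J$ numbers is the $\lceil J/26\rceil$-th smallest of them.

For each policy and each $\kappa=1,\dots,d$, compute $J$ independent copies of $\hat G$ using staircases with $\kappa$ steps. Let $\tilde G$ be the largest of the $d$ low quantiles. Let $\tilde G_0$ be the low quantile of $J$ independent copies of $\hat G_0$. Choose a policy $\hat\pi$ that minimises $\tilde g(\pi)=\tilde G/(1+\tilde G_0)$.

**Theorem 5.** *Suppose Assumptions 1 and 2 and condition (2) hold for some $k$, which need not be known. The procedure makes at most $72d^2|\Pi|JKb$ calls. With probability at least $1-\varrho$,*
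$$
\max_{\pi\in\Pi}|\tilde g(\pi)-g(\pi)|\le C\Theta_K\psi_\gamma(b),
\qquad
g(\hat\pi)\le\min_{\pi\in\Pi}g(\pi)+2C\Theta_K\psi_\gamma(b).
$$

*Proof.* We use Feige's inequality [15]: a sum of independent non-negative variables, each with mean at most $\Delta$, is smaller than its mean plus $\Delta$ with probability at least $1/13$.

Fix $\pi$ and write $G=G(\eta^\pi)$. Proposition 1 and the unbiasedness in Lemma 3 hold for any number $\kappa\le d$ of steps. Hence
$$
G_\ell:=\mathbb EY_\ell=\sum_{n+1\in I_\ell}\mathbb E_{\mathbf 0}[\eta^\pi(X_n);n<T_1]
$$
does not depend on $\kappa$. By (9) in Appendix C, applied with $\kappa=k$, we have $G_\ell/M_\ell\le\Delta:=C\Theta_K\psi_\gamma(b)$.

For every $\kappa$, the variable $\hat G$ is a sum of independent non-negative terms with means $G_\ell/M_\ell$, and $\mathbb E\hat G\le G$. Therefore $\mathbb P(\hat G\le G+\Delta)\ge1/13$. After enlarging $C$, Appendix C and Chebyshev's inequality also give $\mathbb P(\hat G<G-\Delta)\le1/100$ for $\kappa=k$, and $\mathbb P(|\hat G_0-G(\eta_0)|>C\psi_\gamma(b))\le1/100$.

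These are $d+3$ one-sided bounds. By Hoeffding's inequality, each holds for the corresponding low quantile except with probability $e^{-J/700}$. When all hold, $|\tilde G-G|\le\Delta$ and $|\tilde G_0-G(\eta_0)|\le C\psi_\gamma(b)$. The ratio bound (10) and a union bound over $\Pi$ finish the proof. ∎

## 4 Application to heavy-tailed networks

### 4.1 Multiclass networks and multi-server Jackson networks

Consider finitely many job classes. In each slot a job of class $i$ arrives with probability $\lambda_i$, where $\sum_i\lambda_i<1$. Completed jobs are routed independently by a transient substochastic matrix $P$. Assume that all entries of $\Lambda=(\mathrm{Id}-P^{\top})^{-1}\lambda$ are positive. Class $i$ has $s_i$ channels with a common requirement law $\sigma_i$, whose tail we write $\bar F_i$. Its load is $\rho_i=\Lambda_i\mathbb E\sigma_i$. We treat two families.

**(M) Multiclass networks.** Here $s_i=1$ and $k=1$, and several classes may share a server. Some channel is active whenever the network is non-empty. The policies are *fluid-stable*, meaning that for $j=1$ and some integer $c_1\ge1$,
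$$
\mathbb E_z\|Z_{c_1\|z\|_j}\|_j=o(\|z\|_j)\quad\text{as }\|z\|_j\to\infty,\text{ uniformly in }\pi\in\Pi.\tag{3}
$$
This is the property that Dai [11] derives from stability of the fluid limits.

**(J) Jackson networks of multi-server stations.** Each class is a station with $s_i$ non-idling servers and $\rho_i<s_i$. The family $\Pi$ is any family of admission policies, and
$$
k=\min_i\lceil s_i-\rho_i\rceil.
$$

Call class $i$ a *heavy bottleneck* if $\rho_i>s_i-k$ and $\bar F_i\ge cw$. In case (M) this only says that its tail is of order $w$. In case (J) it also says that the station attains the minimum defining $k$ and has non-integer load.

**Proposition 6.** *Suppose Assumption 1 holds.*

*(a) Networks of types (M) and (J) satisfy Assumption 2. In case (J), the same $k$, $c_0$ and bound on $\delta$ can be used for all stochastically smaller requirement laws.*

*(b) If there is a heavy bottleneck, and $\pi$ rejects arrivals only in slots that start with at least $K$ jobs, then $p^\pi(|x|\ge K)\ge c(Kw(K))^k$.*

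The proof is in Appendix D. Combining it with Theorem 4 gives the following.

**Corollary 7.** *In the setting of Proposition 6(b), let $\eta(x)=|x|^r\mathbf 1_{\{|x|\ge K\}}$ and assume (2). For $\varepsilon\le1/2$ and a suitable $b$, Algorithm 2 has relative root mean square error at most $\varepsilon$. Its number of calls is at most*
$$
CK\varepsilon^{-2}\ \text{ if }\gamma>\tfrac12,\qquad
CK\varepsilon^{-2}\log^2(1/\varepsilon)\ \text{ if }\gamma=\tfrac12,\qquad
CK\varepsilon^{-1/\gamma}\ \text{ if }\gamma<\tfrac12.
$$

For $r=0$ we have $\gamma=\alpha-1$, whatever the value of $k$. This case includes the blocking probability of a network with room for $K$ jobs, the kind of objective studied in [20].

### 4.2 Optimality

We allow competing algorithms to call the simulator at arbitrary states, chosen adaptively. An algorithm is *non-copying* if each call either starts at $\mathbf 0$ or continues the output of an earlier call that has not yet been continued. This class includes long runs, independent replications, restarts from the empty state, and model fitting from such runs.

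**Theorem 8 (lower bounds).** *Take a network of type (J) without rejections that satisfies Assumption 1 with $w(t)=t^{-\alpha}$. Suppose it has a heavy bottleneck with tail $\lceil t\rceil^{-\alpha}$. Let $\eta(x)=|x|^r\mathbf 1_{\{|x|\ge K\}}$ with $r<k\beta$.*

*There is a family of laws for that station, over which Assumptions 1 and 2 and Proposition 6(b) hold with uniform constants, with the following property. For any algorithm that makes at most $B$ calls and knows everything except this law, some member of the family gives*
$$
\mathbb P\big(|\hat g/g-1|\ge\varepsilon\big)\ge1/4,
$$
*where $\varepsilon$ can be taken as follows.*

*(a) For all sufficiently large $K$, $\varepsilon=c\min\{1,\sqrt{K/B}\}$. For non-copying algorithms, $\varepsilon=c\min\{1,\sqrt{K^\alpha/B}\}$.*

*(b) For the single-server queue without feedback and every $K\ge1$, $\varepsilon=c\,\psi_\gamma(B/K)$ when $B\ge2K$. For non-copying algorithms, $\varepsilon=c(K^\alpha/B)^{\min(1/2,\gamma/\alpha)}$ when $B\ge K^\alpha$.*

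The proof is in Appendix E. Part (a) matches Corollary 7 for every $k$ when $\gamma>1/2$. Part (b) matches it in all three regimes, including the logarithm.

For the mean length of the single-server queue, $\gamma=\alpha-2$. At $\alpha=3$, for example, the staircase estimator has error of order $B^{-1/2}$, while no non-copying method improves on $B^{-1/3}$.

## 5 Conclusion

For the heavy-tailed networks of Section 4, FV exploration estimates an overflow probability to fixed relative accuracy at a cost proportional to the overflow level. It needs neither the service laws nor a description of how the overflow occurs.

Several restrictions remain. The constants depend on the network and may grow quickly with its size. The relative-error guarantee concerns the total population and needs a heavy bottleneck, so it does not cover light-tailed networks or integer bottleneck loads. For $\gamma\le1/2$, optimality in $\varepsilon$ is proved only for the single-server queue. The control result covers finite policy families, and we have not analysed policy gradients.

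## A Proof of Lemma 2

Fix $j$ and $t$, and put $q=\alpha'+1$. For a constant $A\ge1$ to be chosen, define
$$
\Phi(y)=\Big(\frac{y\wedge t}{t}\Big)^q+A\,(y\wedge t)\,w(t).
$$
This function is non-decreasing, and $\Phi(\lambda y)\le\lambda^q\Phi(y)$ for $\lambda\ge1$. No constant below depends on $t$.

**Step 1: one requirement.** Let $\sigma$ be a requirement of any channel, and let $1\le s\le t$ with $\mathbb P(\sigma\ge s)>0$. Assumption 1 gives
$$
\mathbb P(\sigma\ge y\mid\sigma\ge s)\le C(t/y)^{\alpha'}\,\frac{w(t)}{w(s)},\qquad0<y\le t.
$$
For $y<s$ this holds because the right side is at least $1$. Integrating against $qy^{q-1}t^{-q}\,dy$ yields
$$
\mathbb E\Big[\Big(\frac{\sigma\wedge t}t\Big)^q\ \Big|\ \sigma\ge s\Big]\le C\,\frac{w(t)}{w(s)}.\tag{4}
$$
Since $\alpha>1$, we also have $\mathbb E[\sigma\mid\sigma\ge s]\le Cs\le C/w(s)$, and $\Phi\le CA$. Thus, for all $s\ge1$ for which the terms are defined,
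$$
\Phi(s)\le CA\frac{w(t)}{w(s\wedge t)},\qquad
\mathbb E[\Phi(\sigma)\mid\sigma\ge s]\le CA\frac{w(t)}{w(s\wedge t)}.\tag{5}
$$

Given $\zeta>0$, we can choose $A$ and an integer $m_0$ so that
$$
y\,\mathbb E[\Phi(\sigma);\sigma>y]\le\zeta\,\Phi(y)\qquad\text{for all }y\ge m_0.\tag{6}
$$
Indeed, for $y\le t$, inequality (4) with $s=1$ bounds the left side by
$$
\big(C/A+\mathbb E[\sigma;\sigma>m_0]\big)\,Ayw(t),
$$
and $Ayw(t)\le\Phi(y)$. For $y>t$, the left side is at most $C_0\,yw(y)\Phi(y)$, and $yw(y)\to0$.

**Step 2: a product Lyapunov function.** Define
$$
y_i(z)=\|z\|_i\vee m_0,\qquad V(z)=\prod_{i=1}^j\Phi(y_i(z)).
$$
From $z$, run a *block* of $c_0y$ slots, where $y=y_j(z)$. Let $z'$ be the final state, with residuals $R'^i$.

A job that enters channel $i$ during the block uses one of the next $c_0y$ requirements of that channel. Taking the product over these requirements, put
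$$
\Xi_i=\prod_\sigma\Big(1+\frac{\Phi(\sigma)}{\Phi(y)}\mathbf 1_{\{\sigma>y\}}\Big),\qquad\Xi=\prod_{i=1}^d\Xi_i.
$$
Then $\Xi\ge1$. By independence and (6), $\mathbb E\,\Xi\le e^{dc_0\zeta}$.

For every channel,
$$
\Phi(R'^i\vee y)\le\Phi(R^i\vee y)\,\Xi_i.
$$
This is clear if $R'^i\le R^i\vee y$. Otherwise the channel holds a new job with $\sigma\ge R'^i>y$, and the factor of that job supplies the bound.

Multiply these inequalities over the $j$ channels with the largest residuals in $z'$. We have $|z'|\le(1+c_0)y$, and $R_{(i)}\vee y=y_i(z)$ for $i\le j$. Hence
$$
V(z')\le(1+c_0)^{qk}\,V(z)\,\Xi.
$$
It follows that
$$
\mathbb E_z[V(z');T_j>c_0y]\le(1+c_0)^{qk}\big(\delta(y)+e^{dc_0\zeta}-1\big)V(z)\le2^{-qk-1}V(z),
$$
provided $\zeta$ is chosen small and then $m_0$ is enlarged. From now on $A$ and $m_0$ are fixed.

**Step 3: iteration.** Run successive blocks, and let block $l\ge0$ start at time $\tau_l$. By the strong Markov property,
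$$
\mathbb E_z[V(Z_{\tau_l});T_j>\tau_l]\le2^{-(qk+1)l}V(z).
$$
The blocks that start by time $t$ have total length greater than $t$. So one of them, say block $l$, has length greater than $t2^{-l-1}$. For that block, $V(Z_{\tau_l})\ge(c_02^{l+1})^{-qk}$. Markov's inequality gives
$$
\mathbb P_z(T_j>t)\le\sum_{l\ge0}(c_02^{l+1})^{qk}\,2^{-(qk+1)l}\,V(z)\le CV(z).
$$

**Step 4: averaging over the residuals.** Label the channels by decreasing age, with free channels last. By hypothesis, a job in channel $i$ has age less than $a_{i\wedge j}$. Its requirement is therefore conditioned on $\sigma\ge s$ for some $s\le a_{i\wedge j}$. By (5),
$$
\mathbb E_x\,\Phi(R^i\vee ka_j\vee m_0)\le C\frac{w(t)}{w(a_{i\wedge j}\wedge t)}.
$$
Now $V(Z_0)$ is at most the sum, over all sets of $j$ channels, of the products of these independent variables. The largest resulting bound is the one for $\{1,\dots,j\}$. Thus
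$$
\mathbb P_x(T_j>t)\le C\prod_{i\le j}\frac{w(t)}{w(a_i\wedge t)}.
$$
Finally, $w(2s)\ge cw(s)$ implies $w(t)/w(a\wedge t)\le Cw(a+t)/w(a)$, both for $a\le t$ and for $a>t$. ∎

## B Proof of Lemma 3

**Cost and mean.** Epoch $(j,i)$ has length at most $2^i$, and exists only if $2^i\le a_1$. Geometric summation gives
$$
\text{number of calls}\le k\sum_{2^i\le a_1}\big(\sqrt{a_12^i}+2^i\big)\le6ka_1,
\qquad
\sum_{\text{epochs}}\frac1N\le4k.
$$

Let $\mathcal K_m\varphi(x)=\mathbb E_x[\varphi(X_1);X_1\notin\mathcal A_{m+1}]$. Let $\mathcal F_m$ be the history of the algorithm just before the move from $m$ to $m+1$. Replacements are uniform among the survivors, so
$$
\mathbb E[S_{m+1}\mu_{m+1}(\varphi)\mid\mathcal F_m]=S_m\mu_m(\mathcal K_m\varphi).\tag{7}
$$
Here all weighted quantities are zero after extinction. Redrawing the population also preserves conditional means. Iterating (7) gives $\mathbb E\hat\Gamma(\mathbf a)=\Gamma(\mathbf a)$.

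**Survival bound.** Put
$$
a_i(m)=1+(m-u_i)^+,\qquad W_m=\prod_{i\le k}w(a_i(m)).
$$
Then $W_0=1$ and $W_n=\prod_iw(a_i)$. Call $x$ *admissible at time $m$* if an unabsorbed path from $\mathbf 0$ can be at $x$ at that time. We claim that for such $x$ and $m\le m'\le n$,
$$
\mathcal K_m\cdots\mathcal K_{m'-1}1(x)\le C\,W_{m'}/W_m.\tag{8}
$$

Suppose first that $m<m'$ and that no $u_i$ lies strictly between them. Let $j$ be the number of indices $i\le k$ with $u_i\le m$. An unabsorbed path has $|X_{u_i}|<i$ for $i\le j$. In particular $|x|\le ka_j(m)$. A job of age at least $a_i(m)$ was already present at time $u_i$, so there are fewer than $i$ such jobs. Survival requires at least $j$ jobs throughout $(m,m']$. Lemma 2 with $t=m'-m$ therefore gives (8).

In general, cut $[m,m']$ at the $u_i$ into at most $k$ intervals and use the Markov property.

**Second moment.** Let $0=v_0<v_1<\cdots$ be the epoch endpoints, the last of which is $n$. Let $N_p$ be the population size on $[v_p,v_{p+1}]$. Fix an endpoint $m^*=v_{p^*}$ and put $h_m=\mathcal K_m\cdots\mathcal K_{m^*-1}1$.

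By (7), $S_m\mu_m(h_m)$ is a martingale. It starts at $h_0(\mathbf 0)\le CW_{m^*}$ and ends at $S_{m^*}$. We split its increments into those due to redrawing, moving and replacing.

Consider an epoch $[v,v']$ with $v'\le m^*$ and population size $N$. Each $a_i(m)$ at most doubles during the epoch. By (8), on admissible states,
$$
h_m\le H:=CW_{m^*}/W_v\qquad(v\le m\le v').
$$
The three contributions to the variance are as follows.

- **Redrawing.** The conditional variance is at most $S_v^2H^2/N$.

- **Moving.** In the slot starting at $m$, the conditional variance is
$$
\frac{S_m^2}{N}\mu_m\big(\mathcal K_m(h_{m+1}^2)-h_m^2\big)
\le\frac{S_v}N\Big(\mathbb E[S_{m+1}\mu_{m+1}(h_{m+1}^2)\mid\mathcal F_m]-S_m\mu_m(h_m^2)\Big).
$$
Conditionally on $\mathcal F_v$, the right sides telescope in expectation. Their total is at most $S_v^2H^2/N$.

- **Replacing.** With $D$ absorbed particles, the conditional variance is at most
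$$
S_{m+1}^2DH^2/N^2\le S_v(S_m-S_{m+1})H^2/N.
$$
These terms also sum to at most $S_v^2H^2/N$.

Write $\chi_p=\mathbb ES_{v_p}^2/W_{v_p}^2$. Adding the contributions of all epochs before $m^*$ gives
$$
\chi_{p^*}\le C+C\sum_{p<p^*}\chi_p/N_p.
$$
The discrete Gronwall inequality and $\sum_p1/N_p\le4k$ show that $\chi_{p^*}$ is bounded by a constant. Hence $\mathbb ES_n^2\le CW_n^2$. By Proposition 1, $|\hat\Gamma(\mathbf a)|\le(ka_k)^rS_n$, which completes the proof. ∎

## C Proof of Theorem 4

One copy of $Y_\ell$ costs at most $12k2^\ell K_0$ calls, and $\sum_\ell M_\ell2^\ell\le3\cdot2^L$. So $\hat G$ costs at most $36kKb$ calls, and $\hat G_0$ at most $36b$.

The normalising constant of $\omega_L$ is less than $5$. Hence
$$
1/\omega_L(i)\le5\min\{(1+i)^2,\ (1+L-i)^2,\ 1+L\}.
$$

**One level.** By Proposition 1 and Lemma 3, $\mathbb EY_\ell=\sum_{\mathbf a:\,a_1\in I_\ell}\Gamma(\mathbf a)$. For $a\in I_i$, Assumption 1 gives $|I_i|\,w(a)\le C2^{-\beta i}Kw(K)$. Moreover,
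$$
\nu_\ell(\mathbf a)=\prod_{j\ge1}|I_{i_j}|^{-1}\prod_{j\ge2}\omega_\ell(i_j).
$$
Lemma 3 now yields
$$
\mathbb EY_\ell^2=\sum_{\mathbf a}\frac{\mathbb E\hat\Gamma(\mathbf a)^2}{\nu_\ell(\mathbf a)}
\le C\Theta_K^2\sum_{\ell=i_1\ge\dots\ge i_k\ge0}4^{\,ri_k-\beta(i_1+\dots+i_k)}\prod_{j\ge2}\frac1{\omega_\ell(i_j)}.
$$

For $k=1$ the last sum equals $4^{-\gamma\ell}$. For $k\ge2$, put $f(i)=1+\min\{i,\ell-i\}$. Then $1/\omega_\ell(i)\le5f(i)^2$, and $f(i')\le f(i)(1+i'-i)$ for $i'\ge i$. Summing over $i_2,\dots,i_{k-1}$ with $i_k=i$ fixed bounds the sum by
$$
C4^{-\beta\ell}\sum_{i=0}^\ell4^{(r-(k-1)\beta)i}f(i)^{2(k-1)}\le C4^{-\gamma\ell}.
$$
The last step uses (2). If $r<(k-1)\beta$ we bound $f(i)$ by $1+i$, and otherwise by $1+\ell-i$.

Thus $\mathbb EY_\ell^2\le C\Theta_K^24^{-\gamma\ell}$ for every $\ell\ge0$. Applying this to $|\eta|$ and summing the square roots gives $G(|\eta|)\le C\Theta_K$.

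**All levels.** The bias of $\hat G$ is at most $\sum_{\ell>L}|\mathbb EY_\ell|\le C\Theta_K2^{-\gamma L}$. Its variance is at most
$$
\sum_{\ell\le L}\frac{\mathbb EY_\ell^2}{M_\ell}
\le C\Theta_K^2\,2^{-L}\sum_{\ell\le L}\frac{2^{(1-2\gamma)\ell}}{\omega_L(\ell)}
\le C\Theta_K^2\,\psi_\gamma(b)^2.\tag{9}
$$
Here we use the first, second or third bound on $1/\omega_L$ according as $\gamma>1/2$, $\gamma<1/2$ or $\gamma=1/2$. So $\hat G$ has root mean square error at most $C\Theta_K\psi_\gamma(b)$.

Assumption 2 also holds with $k=1$. The same argument shows that $\hat G_0$ has root mean square error at most $C\psi_\beta(b)\le C\psi_\gamma(b)$. Since $\hat G_0\ge0$,
$$
|\hat g-g|\le|\hat G-G(\eta)|+|G(\eta)|\,|\hat G_0-G(\eta_0)|.\tag{10}
$$
The theorem follows. ∎

## D Proof of Proposition 6

### D.1 Draining

Fix $j\le k$. All bounds in this subsection are uniform over policies.

**Bounded sets.** We first show that for each $m$ there is a $t$ with $\inf_{\|z\|_j\le m}\mathbb P_z(T_j\le t)>0$.

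Call an initial service *exceptional* if its residual exceeds $m$. There are at most $j-1$ of these. Choose $t_0$ with $\mathbb P(\sigma_i\le t_0)>0$ for all $i$. For fixed $t$, consider the event that during $t$ slots no job arrives, every new requirement is at most $t_0$, and every job follows a shortest route to the exit. Its probability is bounded below.

On this event, the total non-exceptional work is bounded in terms of $m$, $t_0$ and $d$. While at least $j$ jobs are present, some of this work is performed in every slot. In case (M) this holds because some channel is active. In case (J) it holds because $s_i\ge k>j-1$. So $T_j\le t$ on the event, once $t$ is large enough.

**Condition (3) implies draining.** Suppose (3) holds for this $j$. Choose $m_1$ so that its left side is at most $\|z\|_j/2$ whenever $\|z\|_j>m_1$. Iterating shows that the mean time to reach $\{\|z\|_j\le m_1\}$ is at most $2c_1\|z\|_j$.

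From that set, an attempt of fixed length reaches $\{|x|<j\}$ with probability bounded below. The mean of $\|\cdot\|_j$ after the attempt is bounded, so the mean time to return to the set is bounded as well. Repeated attempts give $\mathbb E_zT_j\le2c_1\|z\|_j+C$.

For $\|z\|_j\le m$, the Markov property now gives
$$
\mathbb P_z\big(T_j>(c_1+1)m\big)\le\frac{2c_1\,\mathbb E_z\|Z_{c_1\|z\|_j}\|_j+C}{m}.
$$
By (3), this tends to zero uniformly in $z$. This settles case (M).

**Condition (3) in case (J).** Take any sequence of policies and initial states with $\|z\|_j=m\to\infty$. Construct them from common sequences of arrivals, routings and requirements, and divide time and counts by $m$. By the strong law of large numbers, almost surely every subsequence has a further subsequence with a Lipschitz limit satisfying
$$
Q(t)=Q(0)+A(t)-(\mathrm{Id}-P^\top)D(t),\qquad\dot A\le\lambda.
$$
Here $Q$, $A$ and $D$ are the queue lengths, admissions and completions.

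After fluid time $1$, at most $j-1$ servers still hold their initial jobs. So at almost every $t>1$ with $Q_i(t)>0$,
$$
\dot D_i(t)\ge\frac{s_i-k+1}{\mathbb E\sigma_i}\ge\Lambda_i+\epsilon
$$
for a fixed $\epsilon>0$. The last inequality holds because $k<s_i-\rho_i+1$.

Put $U=(\mathrm{Id}-P^\top)^{-1}Q\ge0$, so that $\dot U\le\Lambda-\dot D$. At a point of differentiability $t>1$, let $E=\{i:Q_i=0\}$. Outside $E$ we have $\dot U_i\le-\epsilon$. On $E$ we have $\dot Q_i=0$, and $U=Q+P^\top U$ gives
$$
\dot U_E=\big(\mathrm{Id}-(P^\top)_{EE}\big)^{-1}(P^\top)_{EE^c}\,\dot U_{E^c}\le0.
$$
Hence $\sum_iU_i$ decreases at rate at least $\epsilon$ while $Q\neq0$. Since $\sum_iQ_i(1)\le2$, there is an integer $c_1$ with $Q(c_1)=0$ for every limit.

Bounded convergence gives $\mathbb E_z|X_{c_1m}|=o(m)$. The $j$-th largest residual at time $c_1m$ is at most the maximum of $dc_1m$ new requirements. That maximum has mean $o(m)$ because the requirements are integrable. This proves (3).

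Only upper bounds on the requirements were used. Coupling smaller requirements below the given ones therefore proves the stated uniformity.

### D.2 Overflow

Let $i$ be a heavy bottleneck, and write $p_K=p^\pi(|x|\ge K)$. Choose $\epsilon>0$ and $t_0$ with
$$
(\Lambda_i-3\epsilon)\,\mathbb E(\sigma_i\wedge t_0)>s_i-k.
$$
Run the stationary network for $H=AK$ slots, where $A$ is a large integer. Let $\sigma^{(1)},\sigma^{(2)},\dots$ be the i.i.d. requirements of the successive services begun in class $i$. Put $n'=\lfloor(\Lambda_i-3\epsilon)H\rfloor$ and consider the independent events
$$
E_1=\{\text{at least }k\text{ of }\sigma^{(1)},\dots,\sigma^{(K)}\text{ exceed }H\},
$$
$$
E_2=\Big\{\sum_{l=K+1}^{K+n'}(\sigma^{(l)}\wedge t_0)>(s_i-k)H+s_it_0\Big\}.
$$
For large $K$, the law of large numbers gives $\mathbb P(E_2)\ge1/2$.

On $E_1\cap E_2$, service number $K+n'$ does not begin within the $H$ slots. Otherwise services $K+1,\dots,K+n'$ would all use the $s_i-k$ channels not held by $k$ of the long jobs. At most $s_i$ of them would be unfinished at time $H$, contradicting $E_2$. Thus the number $D$ of class-$i$ completions is at most $s_i+K+n'$.

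Let $U_n$ be the $i$-th coordinate of $(\mathrm{Id}-P^\top)^{-1}Q_n$, where $Q_n$ is the vector of class populations. Then $0\le U_n\le C|X_n|$. Offered arrivals add $\Lambda_i$ to $U$ per slot on average. A completion, with its routing, changes $U$ on average by $-1$ if it is in class $i$, and by $0$ otherwise. If $N_{\rm rej}$ counts the rejections, then
$$
C(|X_H|+N_{\rm rej})\ge\Lambda_iH-D+\mathcal M_H,
$$
where $\mathcal M$ is a martingale with bounded increments.

By Azuma's inequality, $\mathcal M_H\ge-\epsilon H$ except with probability $e^{-cK}$. When this holds together with $E_1\cap E_2$, the right side is at least $2\epsilon AK-K-s_i$. For $A$ large this forces $|X_H|+N_{\rm rej}\ge2K$.

By stationarity, $\mathbb P(|X_H|\ge K)=p_K$ and $\mathbb P(N_{\rm rej}\ge K)\le Hp_K/K=Ap_K$. Therefore, for $K$ at least some $K_1$ and provided $K\bar F_i(AK+1)\le1$,
$$
(1+A)\,p_K\ge c\big(K\bar F_i(AK+1)\big)^k-e^{-cK}.\tag{11}
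$$
The constants in (11) remain valid for any stochastically larger law of class $i$ under which the network is stable.

Since $\bar F_i\ge cw$ and $w$ decays at most polynomially, (11) proves part (b) for large $K$. For the remaining values, run the same argument with a fixed larger level in place of $K$. It bounds $p_K$ below by a positive constant. ∎

## E Proof of Theorem 8

**Perturbations.** At integers $t\ge1$, let $\bar F(t)=t^{-\alpha}$ and let $h(t)=1-(t/(t+1))^\alpha$ be its hazard. For a finitely supported function $\theta$ with values in $[0,1/2]$, let $\bar F^\theta$ be the tail with hazard $(1-\theta(t))h(t)$. Since $1/s\le h(s)/(1-h(s))\le2^\alpha/s$,
$$
1+\sum_{s<t}\frac{\theta(s)}s\ \le\ \frac{\bar F^\theta(t)}{\bar F(t)}\ \le\ \exp\Big(2^\alpha\sum_{s<t}\frac{\theta(s)}s\Big).\tag{12}
$$
All perturbations below have $\sum_s\theta(s)/s$ bounded by a constant. They therefore satisfy Assumption 1 uniformly.

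**Information.** Compare two perturbations $\theta$ and $\theta'$. The relative entropy between their completion indicators at age $t-1$ is at most the corresponding $\chi^2$ divergence, which is at most $C(\theta(t)-\theta'(t))^2/t$. A call depends on the unknown law through at most $d$ such indicators. By the chain rule, the relative entropy between the two transcripts satisfies
$$
\mathrm{KL}\le CB\sup_t\frac{(\theta(t)-\theta'(t))^2}t.\tag{13}
$$

The transcript of a non-copying algorithm is a function of at most $dB$ independent requirements with the unknown law and of randomness with known law. A requirement reaches its $t$-th indicator with probability at most $Ct^{-\alpha}$. Hence, for such algorithms,
$$
\mathrm{KL}\le CB\sum_t(\theta(t)-\theta'(t))^2\,t^{-\alpha-1}.\tag{14}
$$

We use Le Cam's two-point argument [22]. If $\mathrm{KL}\le1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Given two disjoint target intervals, one for each law, the algorithm then misses its target with probability at least $1/4$ under one of the laws.

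**Part (a).** For $u\in[0,1]$, put $\theta_u(t)=\frac u2\mathbf 1_{\{K/A_1\le t<K\}}$, and let $g_u$ be the corresponding cost.

Fix $A_1$ and an integer $t_1$. For $K\ge A_1t_1$, all these laws are dominated by one law. Its tail equals $\bar F(t)$ up to $t_1$ and $\min\{\bar F(t_1),C'\bar F(t)\}$ afterwards, where $C'$ depends on $A_1$. Its mean tends to the unperturbed mean as $t_1\to\infty$. For large $t_1$ it therefore gives the same $k$, and Proposition 6(a) gives Assumption 2 uniformly. The lower bound of Proposition 6(b) is uniform by Appendix D.2. In particular, every $g_u$ is positive and finite.

Theorem 4 gives $g_0\le C\Theta_K$. By (11) and (12), $g_1\ge c(\log A_1)^k\Theta_K$ for all large $K$. The constants in these two bounds do not depend on $A_1$, so we can fix $A_1$ with $g_1\ge2g_0$.

For each integer $J\ge1$, some $u\in\{0,1/J,\dots,(J-1)/J\}$ then satisfies $g_{u+1/J}\ge2^{1/J}g_u$. The intervals of relative radius $1/(5J)$ around these two values are disjoint.

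For this pair, (13) is at most $CB/(KJ^2)$ and (14) is at most $CB/(K^\alpha J^2)$. Taking the smallest $J$ that makes the relevant bound at most $1/2$ proves part (a).

**Part (b).** Let $\lambda$ be the arrival probability, and regard $\eta$ as a non-decreasing function of the queue length. The queue lengths at successive service starts satisfy
$$
Q^*_{l+1}=\max\{1,\ Q^*_l-1+\mathrm{Bin}(\sigma_l,\lambda)\}.
$$
Their stationary version $Q^*$ is therefore stochastically increasing in the requirement law. Services begin at rate $\lambda$, and summing the cost over the slots of one service gives
$$
g^\theta=\lambda\sum_{t\ge1}\bar F^\theta(t)\ \mathbb E^\theta\,\eta\big(Q^*+\mathrm{Bin}(t-1,\lambda)\big).
$$

For $t\ge2K/\lambda$, the Paley-Zygmund inequality gives $\mathbb E\,\eta(1+\mathrm{Bin}(t-1,\lambda))\ge ct^r$. By monotonicity, (12) and $\gamma=\alpha-1-r$,
$$
g^\theta-g^0\ \ge\ c\sum_{t\ge2K/\lambda}t^{r-\alpha}\sum_{s<t}\frac{\theta(s)}s\ \ge\ c\sum_{s\ge K}\theta(s)\,s^{-1-\gamma}.\tag{15}
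$$

The perturbations below satisfy $\sum_s\theta(s)/s\le2c_2$, where $c_2$ is a small constant. By (12) they are dominated by a single law under which the queue is stable. Hence the assumptions hold uniformly, and $g^0,g^\theta\le CK^{-\gamma}$ by Theorem 4.

For arbitrary algorithms, take $\theta(s)=c_2\sqrt{s/B}$ on $K\le s\le B$. For small $c_2$, the bound (13) is at most $1/2$. By (15),
$$
g^\theta-g^0\ge cB^{-1/2}\sum_{K\le s\le B}s^{-1/2-\gamma}\ge cK^{-\gamma}\psi_\gamma(B/K).
$$
The two-point argument proves the first claim.

For non-copying algorithms, take $\theta(s)=c_2\sqrt{v^\alpha/B}$ on $v\le s\le2v$, where $K\le v\le B^{1/\alpha}$. For small $c_2$, the bound (14) is at most $1/2$. By (15),
$$
g^\theta-g^0\ge cv^{-\gamma}\sqrt{v^\alpha/B}.
$$
The choices $v=K$ and $v=B^{1/\alpha}$ give relative gaps of at least $c(K^\alpha/B)^{1/2}$ and $c(K^\alpha/B)^{\gamma/\alpha}$, respectively. The larger of the two proves the second claim. ∎
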